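# Efficient inference for inequality measures from callback data with an unspecified response function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Callback data identify an income distribution under nonignorable nonresponse, but existing inference procedures need a correct parametric model for the effect of income on response. This paper removes that requirement. The first two calls share an unknown, possibly unbounded, log-odds function, and later calls are unrestricted. We estimate the distribution with positive weights generated by a linear recursion along the ordered responses. The estimator has a root-$N$ Gaussian process limit and is semiparametrically efficient. It yields efficient estimators of quantiles, the Theil index and the Gini index. Two conditions are used. Apart from monotone tails, the log response probability has finite $r$-variation for some $r<4$. The reciprocal of the first-call response probability has a finite third moment, suitably weighted for unbounded functionals. We prove that the moment condition is necessary and that the exponent 4 cannot be increased. Consistent variance estimators and simultaneous confidence bands are also obtained.

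## 1 Introduction

Income inequality is usually reported through a few functionals $\theta(F)$, such as quantiles, the Theil index and the Gini index. Here $F$ is the continuous distribution function of a positive variable $Y$. The data come from household surveys, in which the decision to respond may depend on $Y$ itself. The responses alone then do not identify $F$. Records of the number of calls needed to obtain each response can restore identification.

Suppose that each household receives at most $m\ge2$ calls. Write $D=j$ if it responds at call $j$, and $D=m+1$ if it does not respond, in which case $Y$ is missing. Let $\pi_j(y)=\Pr(D=j\mid Y=y,D\ge j)$. Alho (1990) introduced the model
$$\operatorname{logit}\pi_j(y)=\alpha_j+\boldsymbol\beta^\top\boldsymbol q(y),\qquad j=1,\dots,m,\tag{1.1}$$
where $\boldsymbol q$ is known. Qin and Follmann (2014), Kim and Im (2014) and Guan et al. (2018) studied estimation of the mean in such models. Wang et al. (2026a, Theorem 1) proved that, under (1.1), the full-likelihood estimator of $F$ from $N$ households has a root-$N$ Gaussian process limit. They also derived limit laws for inequality measures. Wang et al. (2026b) treated two-sample testing in the same model. These results require $\boldsymbol q$ to be chosen correctly, although there is rarely a substantive reason to prefer $y$ to $\log y$ or to another function.

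We work in the larger model
$$\operatorname{logit}\pi_j(y)=\alpha_j+g(y),\qquad j=1,2,\tag{1.2}$$
where $g$ is unknown and $\pi_3,\dots,\pi_m$ are arbitrary functions with values in $(0,1)$. This is the stableness of resistance model of Miao et al. (2025), without covariates. They proved identification, showed that the tangent space is unrestricted, and derived the efficient influence function. Their estimators, and those of Li et al. (2025), still need a correct parametric model for the odds ratio, even in their doubly robust versions.

We know of no earlier root-$N$ estimator for continuous $Y$ with $g$ left unspecified. The difficulty is that $F$ is a nonlinear functional of the two respondent densities. Its integrand has a denominator that depends on an unknown constant and approaches zero wherever response becomes unlikely. This already happens for $g(y)=\beta\log y$ with $\beta<0$, and it happens in the upper tail, to which inequality measures are sensitive.

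We obtain the following results.

(a) We construct an explicit estimator of $F$ under (1.2) and prove a functional central limit theorem for it. The function $g$ may be unbounded, discontinuous or nowhere differentiable. Every monotone $g$ is allowed. The only tail condition is $\mathbb E\{\pi_1(Y)^{-3}\}<\infty$.

(b) The theorem holds uniformly over classes of unbounded functions, under the corresponding weighted moment condition. This gives limit laws and confidence intervals for inequality measures, and simultaneous bands for $F$.

(c) The estimator is efficient, and the moment conditions are necessary for regular root-$N$ estimation.

(d) Our smoothness requirement is finite $r$-variation for some $r<4$, and the estimator does not depend on $r$. For $r>4$, no estimator attains the root-$N$ rate uniformly.

Several ingredients have a history. Our recursion is a linear stochastic approximation. The efficiency of averaged iterates, and the backward summation used to analyze them, are known from Polyak and Juditsky (1992); see also Lakshminarayanan and Szepesvári (2017). When unrolled, the recursion is a version of the product series for the reciprocal of a mean (Booth, 2007; Moka et al., 2019). In those works the target is fixed, whereas here it moves irregularly and may diverge. The exponent 4 corresponds to the smoothness threshold $1/4$ of Bickel and Ritov (1988) and Birgé and Massart (1995), whose mixture argument we use for (d). The necessity proof in (c) follows the approach of van der Vaart (1991). Khan and Tamer (2010) describe a related effect of small propensities.

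Section 2 defines the estimator and gives its limit theory. Section 3 describes its computation, Section 4 contains the optimality results, and Section 5 concludes. The conditions are collected in Appendix A and the proofs in Appendix B.

## 2 Estimation and inference with an unspecified response function

### 2.1 A recursive weighting approach

We observe $N$ independent copies $O_i$ of $O=(D,\,YI(D\le m))$. Put
$$s^*(y)=\frac{1-\pi_1(y)}{\pi_1(y)},\qquad c^*=e^{\alpha_1-\alpha_2}.$$
Model (1.2) says that $1/\pi_2=1+c^*s^*$. We can therefore recover $F$ by giving weight 1 to first-call respondents and weight $1+c^*s^*(Y)$ to second-call respondents.

Let $Z=I(D=2)$ and $p(y)=\Pr(D=2\mid Y=y,D\le2)$. Since $p/(1-p)=s^*\pi_2$, we have
$$p=\frac{s^*}{1+(1+c^*)s^*},\qquad \mathbb E\big\{Z(1+c^*s^*)-(1-Z)s^*\mid Y,D\le2\big\}=0.\tag{2.1}$$
We solve the second equation recursively, moving from the centre of the data towards the tails.

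Fix $y_0>0$ and $\gamma_0\in(0,1]$. Fix also a function $U\ge1$ that is nonincreasing on $(0,y_0]$ and nondecreasing on $[y_0,\infty)$. It describes the growth of the functionals of interest. For $F$ and its quantiles, take $U\equiv1$.

Divide the $n$ households with $D\le2$ into two *runs*. Those with $Y>y_0$ are listed in increasing order of $Y$, and the others in decreasing order. Within a run, let $d_i$ be the number of positions $j\ge i$, write $U_i=U(Y_i)$, and set
$$\gamma_i=\gamma_0\min\left\{\Big(\frac{U_i^2d_i}{N}\Big)^{1/4},\ \frac1{\log(2+d_i)}\right\}.\tag{2.2}$$
For $c\ge0$, start each run at $S_1(c)=0$ and define
$$S_{i+1}(c)=S_i(c)+\gamma_i\big[Z_i\{1+cS_i(c)\}-(1-Z_i)S_i(c)\big].\tag{2.3}$$
Summing over both runs, let
$$\hat F_c(y)=\frac1N\sum_i\{1+cZ_iS_i(c)\}\,I(Y_i\le y).\tag{2.4}$$
Our estimator is $\hat F=\hat F_{\hat c}$, where $\hat c$ solves $\hat F_c(\infty)=1$. By Proposition 1 below, the root exists and is unique with probability tending to one. On the remaining event, $\hat F$ may be defined arbitrarily.

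Two features of (2.3) matter. First, it is linear in $S_i$. At $c=c^*$, the conditional mean of $S_i$ given the outcomes is therefore an exponentially weighted average of the preceding true odds, with no bias from dividing by a noisy estimate. Second, (2.2) keeps $\gamma_i$ small relative to $\pi_1(Y_i)$ throughout the tails, without knowledge of $\pi_1$.

### 2.2 Estimation of inequality measures

Since $\hat F$ is a distribution function, we estimate $\theta(F)$ by $\hat\theta=\theta(\hat F)$. Write $Fu=\int u\,dF$ and $\mu_F=\int y\,dF(y)$. We consider the three classes studied by Wang et al. (2026a).

The first consists of the quantiles $F^{-1}(\tau)$. The second consists of the measures $G(Fu_1,\dots,Fu_l)$, with $G$ continuously differentiable near the true value. It includes the Theil index $\mu_F^{-1}\int y\log y\,dF-\log\mu_F$ and the generalized entropy and Atkinson families. The third is the Gini index
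$$\theta_{\rm Gini}(F)=\frac1{2\mu_F}\iint|y-t|\,dF(y)\,dF(t).$$

### 2.3 Asymptotic properties

For a function or finite sequence $v$, and for $r\ge1$, define
$$\|v\|_{[r]}=\sup|v|+\sup_{t_0<\dots<t_J}\Big\{\sum_{j=1}^J|v(t_j)-v(t_{j-1})|^r\Big\}^{1/r}.$$
The second term is the $r$-variation of $v$. Let $\mathcal U=\{u:\|u/U\|_{[1]}\le3\}$. This class contains the constant 1 and all indicators $I(\cdot\le y)$.

Define
$$\omega=I(D=1)\{1-c^*s^*(Y)^2\}+I(D=2)\{1+c^*s^*(Y)\}^2.\tag{2.5}$$
Direct calculation gives $\mathbb E(\omega\mid Y)=1$ and
$$\sigma^2(Y):=\operatorname{Var}(\omega\mid Y)=c^*\pi_1s^{*2}\{1+3c^*s^*+c^*(1+c^*)s^{*2}\}.$$
In particular, $\mathbb E(\omega^2\mid Y)$ lies between two positive multiples of $\pi_1(Y)^{-3}$. Finally, put
$$\kappa=F(\pi_1s^{*2}),\qquad \Lambda u=\kappa^{-1}F(u\pi_1s^{*2}),\qquad \phi_u(O)=\{u(Y)-\Lambda u\}\,\omega-(Fu-\Lambda u).\tag{2.6}$$

Our main result uses the variation condition C1 of Appendix A and Condition C2, which is $\mathbb E\{U(Y)^2\pi_1(Y)^{-3}\}<\infty$.

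**Theorem 1.** *Under model (1.2) and Conditions C1–C2, $\hat c-c^*=O_p(N^{-1/2})$ and*
$$\sup_{u\in\mathcal U}\Big|N^{1/2}(\hat Fu-Fu)-N^{-1/2}\sum_{i=1}^N\phi_u(O_i)\Big|=o_p(1).\tag{2.7}$$
*Moreover, $N^{1/2}(\hat F-F)$ converges weakly in $\ell^\infty(\mathcal U)$ to a tight centred Gaussian process with covariance*
$$\Sigma(u,v)=\operatorname{Cov}\{u(Y),v(Y)\}+\mathbb E\big[\sigma^2(Y)\{u(Y)-\Lambda u\}\{v(Y)-\Lambda v\}\big].\tag{2.8}$$
*In particular, $N^{1/2}\{\hat F(y)-F(y)\}$ converges weakly in $\ell^\infty(0,\infty)$ to a Gaussian process with continuous paths.*

The first term of (2.8) is the covariance under full response, and the second is the cost of nonresponse. The three corollaries below assume the conditions of Theorem 1.

#### 2.3.1 Quantiles

**Corollary 1.** *Let $0<\tau_1\le\tau_2<1$. Suppose that $F$ has a positive continuous density $f$ on an open interval containing $[F^{-1}(\tau_1),F^{-1}(\tau_2)]$. Then, uniformly in $\tau\in[\tau_1,\tau_2]$,*
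$$\hat F^{-1}(\tau)-F^{-1}(\tau)=\frac{\tau-\hat F\{F^{-1}(\tau)\}}{f\{F^{-1}(\tau)\}}+o_p(N^{-1/2}).$$

#### 2.3.2 Functions of linear functionals

**Corollary 2.** *Let $\theta=G(Fu_1,\dots,Fu_l)$, where $\|u_j/U\|_{[1]}<\infty$ for every $j$. Then $N^{1/2}(\hat\theta-\theta)\overset d\to\mathcal N\{0,\Sigma(u_\theta,u_\theta)\}$, where $u_\theta=\sum_j\partial_jG(Fu_1,\dots,Fu_l)\,u_j$.*

For the Theil index, take $U(y)=1$ for $y\le y_0$ and $U(y)=(y/y_0)\{1+\log(y/y_0)\}$ for $y>y_0$.

#### 2.3.3 Gini index

**Corollary 3.** *Suppose that $\|y/U(y)\|_{[1]}<\infty$. Then $N^{1/2}(\hat\theta_{\rm Gini}-\theta_{\rm Gini})\overset d\to\mathcal N\{0,\Sigma(u_\theta,u_\theta)\}$, where*
$$u_\theta(y)=\frac{\chi(y)-\theta_{\rm Gini}\,y}{\mu_F},\qquad \chi(y)=\int|y-t|\,dF(t).$$

With $U(y)=\max(1,y/y_0)$, Condition C2 becomes $\mathbb E\{(1+Y^2)\pi_1(Y)^{-3}\}<\infty$.

### 2.4 Confidence intervals and bands

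Obtain $\hat\omega_i$ from (2.5) by substituting $\hat c$ for $c^*$ and $S_i(\hat c)$ for $s^*(Y_i)$. Let $\hat\Lambda$ be the probability measure with masses proportional to $I(D_i=1)S_i(\hat c)^2$ at the points $Y_i$. Put
$$\hat\phi_{u,i}=\{u(Y_i)-\hat\Lambda u\}\hat\omega_i-(\hat Fu-\hat\Lambda u),\qquad \hat\Sigma(u,v)=\frac1N\sum_{i=1}^N\hat\phi_{u,i}\hat\phi_{v,i}.$$

**Theorem 2.** *Assume the conditions of Theorem 1.*

*(a) We have $\sup_{u,v\in\mathcal U}|\hat\Sigma(u,v)-\Sigma(u,v)|=o_p(1)$. The variances in Corollaries 2 and 3 are consistently estimated by $\hat\Sigma(\hat u_\theta,\hat u_\theta)$, where $\hat u_\theta$ is $u_\theta$ computed from $\hat F$.*

*(b) Let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables, independent of the data. Conditionally on the data, $N^{-1/2}\sum_{i=1}^N\zeta_i\hat\phi_{u,i}$ converges weakly in $\ell^\infty(\mathcal U)$, in probability, to the limit process of Theorem 1.*

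Part (a) justifies Wald intervals. Part (b) supplies critical values for a simultaneous band for $F$, which can be inverted to give a band for the quantiles.

## 3 Newton algorithm

Computing $\hat F$ requires one sort and the solution of the scalar equation $\Psi(c)=1$, where $\Psi(c)=\hat F_c(\infty)$. One pass through (2.3) and its derivative gives $\Psi(c)$ and $\Psi'(c)$ in $O(n)$ operations.

**Proposition 1.** *Suppose that $n<N$ and that some run contains two second-call respondents. Then $\Psi(c)=1$ has a unique positive root $\hat c$. From any $c^{(0)}>0$, the iterates*
$$c^{(t+1)}=c^{(t)}-\frac{\Psi(c^{(t)})-1}{\Psi'(c^{(t)})}$$
*are nonincreasing for $t\ge1$ and converge to $\hat c$.*

## 4 Efficiency and sharpness of the conditions

Consider the one-dimensional submodels $P_t$ given by
$$dF_t=(1+th_0)\,dF,\qquad \operatorname{logit}\pi_{j,t}=\operatorname{logit}\pi_j+th_j,\quad j=1,\dots,m.\tag{4.1}$$
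Here $h_0,\dots,h_m$ are step functions with finitely many steps, $Fh_0=0$, and $h_1-h_2$ is constant. For small $|t|$, these submodels preserve (1.2) and each of C1 and C2. An estimator is *regular* if its limit law, centred at the current parameter and scaled by $N^{1/2}$, is the same along all these submodels with $t=N^{-1/2}$.

**Theorem 3.** *Assume (1.2) and Condition C1.*

*(a) Under C2, $\phi_u$ is the efficient influence function of $Fu$ for every $u\in\mathcal U$. The estimator $\hat F$ and the estimators in Corollaries 1–3 are regular and efficient.*

*(b) Suppose that $F|u|<\infty$ and that $\theta(F_t)=\theta(F)+tF(uh_0)+o(t)$ along (4.1). Suppose also that one of the following holds:*

- *(i) $u=I(\cdot\le y)$ with $0<F(y)<1$, and $F(\pi_1^{-3})=\infty$;*
- *(ii) $F(\pi_1^{-3})<\infty$ and $F(u^2\pi_1^{-3})=\infty$.*

*Then for every $K>0$ there is a submodel (4.1) on which every estimator sequence $\tilde\theta_N$ satisfies*
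$$\liminf_{N\to\infty}\ \max_{t\in\{0,N^{-1/2}\}}P_t\big\{N^{1/2}|\tilde\theta_N-\theta(F_t)|>K\big\}\ge0.3.$$
*In particular, $\theta$ has no regular estimator.*

Thus, under C1, a value $F(y)\in(0,1)$ is regularly estimable if and only if $\mathbb E(\pi_1^{-3})<\infty$. Suppose that this holds and that $\mu_F<\infty$. Then the mean and the Gini index are each regularly estimable if and only if $\mathbb E(Y^2\pi_1^{-3})<\infty$. For the Gini index, this uses $u_\theta(y)\sim(1-\theta_{\rm Gini})y/\mu_F$ as $y\to\infty$.

For example, let $F$ have a Pareto tail of index $\vartheta$, and let the true response function be $g(y)=\beta\log y$ with $\beta<0$. The exact condition is $\vartheta>3|\beta|$ for $F$, and $\vartheta>2+3|\beta|$ for $F$ together with the Gini index.

We turn to the smoothness condition. For $K>0$, let $\mathcal P(r,K)$ consist of the laws in (1.2) with $F$ continuous and $\|\operatorname{logit}\pi_j\|_{[r]}\le K$ for $j=1,2$.

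**Theorem 4.** *(a) If $r<4$, the estimator with $U\equiv1$ satisfies*
$$\lim_{A\to\infty}\limsup_{N\to\infty}\sup_{P\in\mathcal P(r,K)}P\Big\{N^{1/2}\sup_y|\hat F(y)-F(y)|>A\Big\}=0.$$

*(b) If $r>4$, there is $\epsilon>0$ such that*
$$\liminf_{N\to\infty}\ \inf_{\tilde\theta_N}\sup_{P\in\mathcal P(r,K)}P\big\{|\tilde\theta_N-F(2)|\ge\epsilon N^{-4/(r+4)}\big\}\ge\tfrac14 .$$

The rate in (b) is slower than $N^{-1/2}$.

## 5 Concluding remarks

Root-$N$ Gaussian inference for an income distribution and its inequality measures does not need the parametric part of Alho's model. It is enough that income has the same effect at the first two calls, subject to C1 and a moment condition that cannot be weakened. When (1.1) is known to hold with a given $\boldsymbol q$, the method of Wang et al. (2026a) uses more information, and we do not claim to improve its variance.

Some questions remain. The boundary case $r=4$ is not settled. If $m\ge3$ and all calls share the same $g$, Theorems 1 and 2 remain valid, but later calls carry further information, and our lower bounds do not cover that smaller model. Finally, our results are asymptotic and we report no numerical study. The proofs need $\gamma_i$ to be small relative to $\pi_1(Y_i)$, so the choice of $\gamma_0$ is likely to matter in surveys with a low first-call response rate.

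## Appendix A. Regularity conditions

**C1.** There are $r\in[1,4)$ and a function $w:(0,\infty)\to(0,1]$, nondecreasing on $(0,y_0]$ and nonincreasing on $[y_0,\infty)$, such that $\|\log(\pi_1/w)\|_{[r]}<\infty$.

**C2.** $\mathbb E\{U(Y)^2\pi_1(Y)^{-3}\}<\infty$.

Neither $r$ nor $w$ has to be known. Condition C1 does not depend on $y_0$: for another point $y_0'$, replace $w$ by $\min\{w,w(y_0')\}$.

Condition C1 holds whenever $g$ has locally bounded variation and is monotone near 0 and near $\infty$. To see this, take $w(y)$ to be the infimum of $\pi_1$ between $y_0$ and $y$. This covers all monotone functions. It also covers all linear combinations of $y,y^2,\log y,\log^2y$, the candidates used by Wang et al. (2026a).

Condition C1 is preserved when a function $v$ with $\|v\|_{[r]}<\infty$, $r<4$, is added to $g$. Indeed, $\log\pi_1$ then changes by $-\log\{\pi_1+(1-\pi_1)e^{-v}\}$, which is a Lipschitz function of $(\pi_1,v)$ on their bounded range. For instance, $v$ may be any function of $F(y)$ that is Hölder continuous of order greater than $1/4$.

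## Appendix B. Proofs

### B.1 Preliminaries

The norm $\|\cdot\|_{[r]}$ is submultiplicative and nonincreasing in $r$. We may therefore assume $3\le r<4$ in C1. We repeatedly use summation by parts in the form
$$\Big|\sum_i v_i\xi_i\Big|\le\|v\|_{[1]}\max_t\Big|\sum_{i\le t}\xi_i\Big|.$$

We write VW for van der Vaart and Wellner (1996). Monotone functions with values in $[0,1]$ have $L_2(Q)$ bracketing entropy at most $C/\epsilon$, uniformly over probability measures $Q$ (VW, Theorem 2.7.5). Let $W(O)$ be square integrable and vanish when $D>2$. Each $u/U$, $u\in\mathcal U$, is a difference of two uniformly bounded monotone functions. Taking $dQ\propto W^2dP$ shows that $\{Wu(Y)/U(Y):u\in\mathcal U\}$ has a finite bracketing integral.

This class is therefore Donsker, and the expected supremum of its empirical process is at most $C\|W\|_2$ (VW, Theorems 2.5.6 and 2.14.2). The class $\{\phi_u\}$ likewise has a finite bracketing integral. Its pairwise products have finite $L_1$ bracketing numbers and hence obey a uniform law of large numbers.

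**Lemma 1.** *Let $r\ge2$, $\ell\ge1$ and $1/\ell\le\lambda_i\le\min(K/\ell,1)$. Suppose that $b_{i+1}=b_i+\lambda_i(v_i-b_i)$ for $1\le i\le L$, where $|b_1|\le A$ and $\|v\|_{[r]}\le A$. Then*
$$\sum_{i=1}^L(v_i-b_i)^2\le A^2\big(4\ell+K\ell^{2/r}L^{1-2/r}\big).$$

*Proof.* The number $b_i$ is a convex combination of $b_1$ and $v_{i-j}$, $1\le j<i$. The weight of $b_1$ is at most $(1-1/\ell)^{i-1}$, and that of $v_{i-j}$ is at most $(K/\ell)(1-1/\ell)^{j-1}$. By convexity,
$$\sum_i(v_i-b_i)^2\le4A^2\ell+\frac K\ell\sum_{j\ge1}(1-1/\ell)^{j-1}\sum_{i>j}(v_i-v_{i-j})^2.$$
Splitting the indices into residue classes modulo $j$ gives $\sum_i|v_i-v_{i-j}|^r\le jA^r$. By Hölder's inequality, the inner sum is at most $A^2j^{2/r}L^{1-2/r}$. Jensen's inequality for the geometric law with mean $\ell$ finishes the proof. ∎

### B.2 Expansion at a deterministic value of $c$

**Lemma 2.** *Under the conditions of Theorem 1, for each fixed $h\in\mathbb R$ and $c_h=c^*+hN^{-1/2}$,*
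$$\sup_{u\in\mathcal U}\Big|N^{1/2}\hat F_{c_h}u-N^{-1/2}\sum_{i=1}^Nu(Y_i)\omega_i-h\kappa\Lambda u\Big|=o_p(1).$$

*Proof.* Condition on the entire sequence $\{I(D_i\le2),Y_iI(D_i\le2)\}_{i\ge1}$. The runs and step sizes are then fixed, and the $Z_i$ in the runs are independent Bernoulli variables with means $p_i=p(Y_i)$. Expectations in Steps 1–6 are conditional. Constants in $\lesssim$ and $\asymp$ may depend on the true law, $U$, $\gamma_0$ and $h$. The inequalities hold for all large $N$.

Put $w_i=w(Y_i)$ and $a_i=U_i/w_i^2$. Since $\Pr(D\le2\mid Y)\asymp\pi_1\asymp w$, Condition C2 says that $I(D\le2)U^2w^{-4}$ is integrable. Apply the strong law to this variable and to its truncations at integer levels. Almost surely,
$$\sum_ia_i^2\lesssim N,\qquad \sum_{i\in J_N}a_i^2=o(N)\quad\text{whenever }|J_N|=o(N).\tag{B.1}$$
Fix such a realization and consider one run. Along it, $w_i$ and $d_i$ are nonincreasing, while $U_i$ and $a_i$ are nondecreasing. Write $c=c_h$ and $S_i=S_i(c)$.

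*Step 1: step sizes.* By monotonicity,
$$w_i^{-4}d_i\le a_i^2d_i\le\sum_{j\ge i}a_j^2\lesssim N.\tag{B.2}$$
If $d_i\le N/\log N$, then $\gamma_i/w_i\le(a_i^2d_i/N)^{1/4}$, which is uniformly $o(1)$ by (B.1) and (B.2). Otherwise $w_i\gtrsim(\log N)^{-1/4}$ and $\gamma_i\lesssim1/\log N$. Hence
$$\varepsilon_N:=\max_i\gamma_i/w_i\to0.$$

Define $x_i=1-(1+c)p_i$, $s_i=p_i/x_i$ and $\lambda_i=\gamma_ix_i$. By (B.2), $s_i^*:=s^*(Y_i)\lesssim1/w_i\lesssim N^{1/4}$. Thus (2.1) gives
$$s_i=\frac{s_i^*}{1-hN^{-1/2}s_i^*}=s_i^*\{1+O(N^{-1/4})\},\qquad \frac1{x_i}=1+(1+c)s_i\asymp\frac1{w_i}.\tag{B.3}$$
In particular, $0<\lambda_i<1$ and $\gamma_i^2\lesssim\varepsilon_N\lambda_i$.

*Step 2: moments.* Let $e_i=Z_i-p_i$ and $\eta_i=e_i\{1+(1+c)S_i\}$. Both are martingale differences. Recursion (2.3) reads $S_{i+1}=S_i+\lambda_i(s_i-S_i)+\gamma_i\eta_i$. With $\mu_i=\mathbb ES_i$ and $R_i=S_i-\mu_i$, it splits into
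$$\mu_{i+1}=\mu_i+\lambda_i(s_i-\mu_i),\qquad R_{i+1}=(1-\lambda_i)R_i+\gamma_i\eta_i.\tag{B.4}$$
We have $S_i\ge0$ and $|S_{i+1}-S_i|\lesssim\gamma_i(1+S_i)$. The binomial formula and the inequality $6S^5(s-S)\le s^6-S^6$ give
$$\begin{aligned}\mathbb E(S_{i+1}^6\mid Z_1,\dots,Z_{i-1})&\le S_i^6+6\lambda_iS_i^5(s_i-S_i)+C\gamma_i^2(1+S_i^6)\\&\le(1-\lambda_i/2)S_i^6+C\lambda_iw_i^{-6}.\end{aligned}\tag{B.5}$$
Since $w_i$ is nonincreasing, induction yields
$$\mu_{i+1}\lesssim w_i^{-1},\qquad \mathbb ES_i^6\lesssim w_i^{-6},\qquad \mathbb E\eta_i^2\lesssim w_i^{-2},\qquad \mathbb ER_i^2\lesssim\varepsilon_Nw_i^{-2}.\tag{B.6}$$
The last bound follows from $\mathbb ER_{i+1}^2\le(1-\lambda_i)\mathbb ER_i^2+C\lambda_i\varepsilon_Nw_i^{-2}$.

*Step 3: the remainder.* Set $\xi_i=Z_iS_i-p_is_i-e_i\{2s_i+(1+c)s_i^2\}$. We shall prove that
$$\mathbb E\max_t\Big|\sum_{i\le t}U_i\xi_i\Big|=o(N^{1/2}).\tag{B.7}$$
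Using $1/x_i=1+(1+c)s_i$, we can write
$$\xi_i=p_i(\mu_i-s_i)+(p_iR_i-s_i\eta_i)+\frac{e_i(\mu_i-s_i)}{x_i}+\frac{e_iR_i}{x_i}.\tag{B.8}$$
The $U_i$-weighted sums of the fourth term form a martingale with variance $\lesssim\varepsilon_N\sum a_i^2=o(N)$. By Doob's inequality, this term satisfies the required bound.

For the other terms, round $d_i$, $w_i$ and $U_i$ up to integer powers of 2, denoted by $\bar d$, $\bar w$ and $\bar U$. A *cell* is the set of indices with a given triple $(\bar d,\bar w,\bar U)$. By monotonicity, it is an interval $\{i_0,\dots,i_1\}$ of length at most $\bar d$. For each cell put
$$\bar a=\frac{\bar U}{\bar w^2},\qquad \ell=\max_{i_0\le i\le i_1}\frac1{\lambda_i},\qquad T=\ell+\ell^{2/r}\bar d^{\,1-2/r},\qquad B=\frac{\bar UT}{\bar w}.$$

*Step 4: one cell.* Consider the weighted partial sums, within a cell, of each of the first three terms of (B.8). We show that their expected maximal absolute value is $\lesssim B$.

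On the cell, $\lambda_i\asymp1/\ell$ and $\gamma_i\asymp1/(\bar w\ell)$. Hence $\bar w^2T\ge\bar w^2\ell\gtrsim1/\varepsilon_N$, and so $\bar aT^{1/2}\lesssim B$. The sequences $U_i,d_i,w_i$ are monotone and vary by at most a factor of 2. By (2.2), (B.3), C1 and the identity $1+s^*=w^{-1}(w/\pi_1)$, the norms over the cell satisfy
$$\|(U_i/\gamma_i)\|_{[1]}\lesssim\bar U\bar w\ell,\qquad \|(s_i)\|_{[r]}\lesssim1/\bar w.$$
Lemma 1 applied to (B.4) now gives
$$\sum_{i=i_0}^{i_1}(s_i-\mu_i)^2\lesssim T/\bar w^2.\tag{B.9}$$
The third term of (B.8) therefore produces a martingale with variance $\lesssim\bar a^2T\lesssim B^2$.

For the first term, (B.4) and $p_i=x_is_i$ give the identity
$$U_ip_i(s_i-\mu_i)=U_ix_i(1-\lambda_i/2)(s_i-\mu_i)^2+\frac{U_i}{2\gamma_i}(\mu_{i+1}^2-\mu_i^2).$$
By (B.9), the first part has sum $\lesssim B$. By summation by parts, the partial sums of the second part are $\lesssim\bar U\bar w\ell/\bar w^2\le B$ in absolute value.

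For the second term, let $v_i=U_is_i/\gamma_i$, so that $\|v\|_{[r]}\lesssim\bar U\ell$. Define, backwards,
$$b_{i_1+1}=0,\qquad b_i=b_{i+1}+\lambda_i(v_i-b_{i+1}).$$
Then $|b_i|\lesssim\bar U\ell$, and Lemma 1 in reverse order gives $\sum(b_{i+1}-v_i)^2\lesssim\bar U^2\ell^2T$. Since $\lambda_iv_i=U_ip_i$, equation (B.4) shows that
$$b_{i+1}R_{i+1}-b_iR_i=\gamma_ib_{i+1}\eta_i-U_ip_iR_i.$$
Therefore
$$\sum_{i=i_0}^tU_i(p_iR_i-s_i\eta_i)=\sum_{i=i_0}^t\gamma_i(b_{i+1}-v_i)\eta_i+b_{i_0}R_{i_0}-b_{t+1}R_{t+1}.$$
The martingale on the right has variance $\lesssim\bar a^2T\lesssim B^2$.

To bound the two boundary terms, note from (B.5) that, for a suitable $C$,
$$Q_t=S_t^6+C\bar w^{-6}\sum_{i=t}^{i_1}\lambda_i,\qquad i_0\le t\le i_1+1,$$
is a nonnegative supermartingale. It satisfies $\mathbb EQ_{i_0}\lesssim\bar w^{-6}(1+\bar d/\ell)$. Integrating the maximal inequality $\Pr(\max_tS_t>y)\le y^{-6}\,\mathbb EQ_{i_0}$ and using (B.6), we get
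$$\mathbb E\max_t|R_t|\lesssim\bar w^{-1}(1+\bar d/\ell)^{1/6}.$$
Because $1/6\le1-2/r$, we have $\ell(1+\bar d/\ell)^{1/6}\le T$. The boundary terms thus contribute $\lesssim B$.

*Step 5: summing over cells.* Put $k=\bar d\bar w^2$ and $z=\bar a(\bar d/N)^{1/2}$. Then $z\lesssim1$ by (B.2), and
$$B=N^{1/2}zk^{1/2}\big\{\ell/\bar d+(\ell/\bar d)^{2/r}\big\}.$$
Let $q=1/2+r/8$, which lies in $(1/2,1)$. For $k\ge1$, definition (2.2) gives
$$\frac\ell{\bar d}\lesssim\frac1{z^{1/2}k}+\frac{\log(2+\bar d)}{\bar w\bar d}\lesssim z^{-1/2}k^{-q}.$$
Here we used $\bar w^{-1}\bar d^{-q}=k^{-q}\bar w^{2q-1}\le k^{-q}$. Consequently,
$$B\lesssim N^{1/2}z^{1/2}k^{-\nu},\qquad \nu=1/r-1/4>0.$$

Among cells with the same $(\bar d,\bar w)$, the values of $z$ are proportional to distinct powers of 2, so $\sum z^{1/2}\lesssim1$. Each change of $(\bar d,\bar w)$ along the run divides $k$ by at least 2. Hence, for every $M\ge1$,
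$$\sum_{\text{cells with }k\ge M}B\lesssim N^{1/2}M^{-\nu},\tag{B.10}$$
with a constant that does not depend on $M$.

*Step 6: the end of the run.* The cells with $k<M$ form a final segment $J$. If it is nonempty, let $j$ be its first index. Then $|J|=d_j$ and $d_jw_j^2<M$. By (B.2), $d_j^3\le M^2w_j^{-4}d_j\lesssim M^2N$. Thus $\Theta:=\sum_Ja_i^2=o(N)$ for fixed $M$.

By (B.6) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_JU_i(Z_iS_i+p_is_i)\lesssim\sum_Ja_iw_i\le(M\Theta)^{1/2}.$$
On $J$, the remaining part of $U_i\xi_i$ produces a martingale with variance $\lesssim\Theta$. Together with Steps 3–5, this bounds the left side of (B.7) by $CN^{1/2}M^{-\nu}+o(N^{1/2})$. Letting $N\to\infty$ and then $M\to\infty$ proves (B.7).

*Step 7: conclusion.* By the definition of $\xi_i$, and by (2.1) and (2.5),
$$\begin{aligned}1+cZ_iS_i&=1+cp_is_i+ce_i\{2s_i+(1+c)s_i^2\}+c\xi_i,\\ \omega_i&=1+c^*p_is_i^*+c^*e_i\{2s_i^*+(1+c^*)s_i^{*2}\}.\end{aligned}$$
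As a function of $c$, $s_i$ has derivative $s_i^2$. Also $p_i(1+c^*s_i^*)=(1-p_i)s_i^*$. It follows that
$$cp_is_i=c^*p_is_i^*+hN^{-1/2}(1-p_i)s_i^{*2}+O(N^{-1}w_i^{-3}).$$
The $U_i$-weighted sum of the error terms is $O(1)$ by (B.1). The coefficients of $e_i$ in the two expressions differ by $O(N^{-1/2}w_i^{-3})=O(N^{-1/4}w_i^{-2})$. This difference produces a martingale with variance $O(N^{1/2})$.

Summation by parts in both runs now gives
$$\sup_{u\in\mathcal U}\Big|N\hat F_cu-\sum_iu(Y_i)\omega_i-hN^{-1/2}\sum_iu(Y_i)(1-p_i)s_i^{*2}\Big|=o_p(N^{1/2}).$$
This holds conditionally for almost every realization, and hence unconditionally. Since $\Pr(D\le2\mid Y)(1-p)=\pi_1$, Section B.1 shows that $N^{-1}\sum_iu(Y_i)(1-p_i)s_i^{*2}\to\kappa\Lambda u$ in probability, uniformly in $u$. The lemma follows. ∎

### B.3 Proofs of Proposition 1, Theorem 1 and the corollaries

*Proof of Proposition 1.* Each step of (2.3) is either $S\mapsto(1-\gamma_i)S$ or $S\mapsto(1+\gamma_ic)S+\gamma_i$, with $0<\gamma_i<1$. Thus $S_i(c)$ is a polynomial with nonnegative coefficients. It is positive after the first second-call respondent in its run. Hence $\Psi$ is a nonconstant polynomial with nonnegative coefficients, and $\Psi(0)=n/N<1$.

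On $(0,\infty)$, the function $\Psi$ is therefore convex and unbounded, with a positive derivative. This gives a unique root. By convexity, every Newton step lands in $[\hat c,\infty)$. On that interval the iterates are nonincreasing, and their limit solves $\Psi(c)=1$. ∎

*Proof of Theorem 1.* For $u\ge0$, the quantity $\hat F_cu$ is nondecreasing in $c$. The class $\mathcal U$ contains the positive and negative parts of its members, and $\sup_{\mathcal U}|\Lambda u|<\infty$. Applying Lemma 2 on arbitrarily fine finite grids therefore shows that it holds uniformly for $h$ in any bounded interval.

Let $W_N=N^{-1/2}\sum_{i=1}^N(\omega_i-1)=O_p(1)$. For $u=1$, Lemma 2 says that
$$N^{1/2}\{\Psi(c_h)-1\}=W_N+h\kappa+o_p(1).$$
Since $\Psi$ is monotone and $\kappa>0$, the variable $\hat h=N^{1/2}(\hat c-c^*)$ is bounded in probability. It follows that $\hat h=-W_N/\kappa+o_p(1)$. Substituting $\hat h$ in Lemma 2 gives (2.7).

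Weak convergence follows from Section B.1. Conditioning on $Y$ gives (2.8). Since $F$ has no atoms, $y\mapsto\phi_{I(\cdot\le y)}$ is continuous in $L_2$, so the limit process has continuous paths in $y$. ∎

*Proof of the corollaries.* Under the density assumption of Corollary 1, the quantile map is Hadamard differentiable tangentially to continuous functions, with derivative $v\mapsto-(v/f)\circ F^{-1}$ (VW, Lemma 3.9.23). This gives Corollary 1. Corollary 2 follows from the ordinary delta method.

For Corollary 3, write $\Delta(F)=\iint|y-t|\,dF\,dF=2\int F(1-F)\,dy$. Integration by parts gives
$$\Delta(\hat F)-\Delta(F)=2(\hat F-F)\chi-2\int\{\hat F(y)-F(y)\}^2dy.$$
For $y\ge y_0$, the function $U(y)I(\cdot>y)$ belongs to $\mathcal U$. Hence $\sup_{y\ge y_0}U(y)|\hat F(y)-F(y)|=O_p(N^{-1/2})$. Since $U(y)\gtrsim y$, the last integral is $O_p(N^{-1})$.

Next,
$$\chi(y)=y-\mu_F+2\int_y^\infty\{1-F(t)\}\,dt=\mu_F-y+2\int_0^yF(t)\,dt.\tag{B.11}$$
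The first form shows that $\|\chi/U\|_{[1]}<\infty$. Apply Theorem 1 to $\chi$ and $y$, and the delta method to $\Delta/(2\mu_F)$. ∎

### B.4 Proof of Theorem 2

We first show that
$$N^{-1}\sum_iU_i^2(\hat\omega_i-\omega_i)^2=o_p(1).\tag{B.12}$$
Condition as in Lemma 2. By (B.6), (B.9), (B.10) and $\bar a^2T\lesssim B^2$,
$$\sum_ia_i^2w_i^2\,\mathbb E\{S_i(c_h)-s_i\}^2\lesssim\varepsilon_NN+NM^{-2\nu}+\Theta.$$
Since $M$ is arbitrary, the left side is $o(N)$. By (B.3), the same holds with $s_i^*$ in place of $s_i$.

Fix $H>0$ and put
$$A_i=1+s_i^*+S_i(c_H),\qquad V_i=|S_i(c_H)-s_i^*|+|S_i(c_{-H})-s_i^*|+N^{-1/2}A_i.$$
When $|\hat h|\le H$, monotonicity of $S_i(c)$ gives $|\hat\omega_i-\omega_i|\lesssim V_iA_i$. Because $V_i\lesssim A_i$, the bounds (B.6) give
$$\mathbb E(V_i^2A_i^2)\lesssim\mathbb E(V_iA_i^3)\lesssim(\mathbb EV_i^2)^{1/2}w_i^{-3}.$$
Hence
$$\sum_iU_i^2\,\mathbb E(V_i^2A_i^2)\lesssim\Big(\sum_ia_i^2\Big)^{1/2}\Big(\sum_ia_i^2w_i^2\,\mathbb EV_i^2\Big)^{1/2}=o(N).$$
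As $\hat h=O_p(1)$, this proves (B.12).

The masses of $\hat\Lambda$ are proportional to $I(D_i=1)(1-\hat\omega_i)$, and $\mathbb E\{u(Y)I(D=1)(1-\omega)\}=c^*\kappa\Lambda u$. Thus (B.12) and the uniform law of large numbers give $\sup_{\mathcal U}|\hat\Lambda u-\Lambda u|=o_p(1)$. Moreover,
$$\hat\phi_{u,i}-\phi_u(O_i)=\{u(Y_i)-\hat\Lambda u\}(\hat\omega_i-\omega_i)-(\hat\Lambda u-\Lambda u)(\omega_i-1)-(\hat Fu-Fu).\tag{B.13}$$
The empirical mean square of (B.13) is therefore $o_p(1)$, uniformly in $u$. With Section B.1, this proves the first claim of (a).

With probability tending to one, $\hat u_\theta$ belongs to a fixed multiple of $\mathcal U$. Also $\sup|\hat u_\theta-u_\theta|/U=o_p(1)$. For the Gini index, these two facts follow from the two forms in (B.11). Together with C2, they give the second claim of (a).

For (b), multiply (B.13) by $N^{-1/2}\zeta_i$ and sum. Given the data, summation by parts and Doob's inequality bound the expected supremum of the first resulting term by $O_p(1)$ times the square root of the left side of (B.12). The other two terms are uniformly $o_p(1)$.

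It remains to consider $N^{-1/2}\sum\zeta_i\phi_u(O_i)$. For a centred Donsker class, the Gaussian multiplier process converges conditionally, in probability, to the same limit as the empirical process (VW, Theorem 2.9.6). This proves (b). ∎

### B.5 Proof of Theorem 3

Let $\epsilon_j=I(D=j)-I(D\ge j)\pi_j(Y)$. The full-data score of (4.1) is the bounded variable
$$\dot l=h_0(Y)+\sum_{j=1}^mh_j(Y)\epsilon_j.$$
The observed-data submodel is differentiable in quadratic mean, with score $\mathbb E(\dot l\mid O)$ (van der Vaart, 1998, Lemma 25.34). From (2.5),
$$\mathbb E(\omega\epsilon_2\mid Y)=-\mathbb E(\omega\epsilon_1\mid Y)=c^*\pi_1s^{*2},\qquad \omega\epsilon_j=0\quad(j\ge3).\tag{B.14}$$

Call a centred, square-integrable $\psi(O)$ a *gradient for $u$* if $\mathbb E(\psi\dot l)=F(uh_0)$ for all submodels (4.1). We determine all gradients. Write $\psi=\psi_j(Y)$ on $\{D=j\}$ for $j\le m$, and $\psi=\psi_0$, a constant, on $\{D=m+1\}$.

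Varying $h_j$ for $j\ge3$ gives $\mathbb E(\psi\epsilon_j\mid Y)=0$, that is, $\psi_j(Y)=\mathbb E(\psi\mid Y,D>j)$. By downward induction, $\psi=\psi_0$ on $\{D\ge3\}$. Varying $h_0$, and then $h_1=h_2$, gives
$$\mathbb E(\psi\mid Y)=u-Fu,\qquad \mathbb E\{\psi(\epsilon_1+\epsilon_2)\mid Y\}=0.$$

Put $a=Fu+\psi_0$ and $\tilde\psi=\psi-\psi_0-(u-a)\omega$. This variable vanishes on $\{D\ge3\}$. By (B.14), its values on $\{D=1\}$ and $\{D=2\}$ satisfy
$$\pi_1\tilde\psi_1+(1-\pi_1)\pi_2\tilde\psi_2=0,\qquad \pi_1\tilde\psi_1+\pi_2(1-\pi_1-\pi_2)\tilde\psi_2=0.$$
Hence $\tilde\psi=0$. Finally, varying the constant $h_1-h_2$ gives $\mathbb E(\psi\epsilon_1)=0$. Every gradient therefore satisfies
$$\psi=(u-a)\omega-(Fu-a),\qquad F\{(u-a)\pi_1s^{*2}\}=0,\qquad F\{(u-a)^2\pi_1^{-3}\}<\infty.\tag{B.15}$$
The last relation follows from square integrability. Conversely, (B.14) shows that any constant $a$ satisfying the last two relations defines a gradient.

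(a) For $u=0$, (B.15) forces $a=0$ and $\psi=0$. The scores are thus dense among centred square-integrable functions of $O$, as Miao et al. (2025) found without Condition C1. For $u\in\mathcal U$, the unique gradient is $\phi_u$, which is therefore the efficient influence function. Regularity follows from (2.7) and Le Cam's third lemma. The expansions in Corollaries 1–3 transfer both properties to the plug-in estimators.

(b) In case (i), the second relation in (B.15) forces $0<a<1$, and then the third fails. In case (ii), the third fails for every $a$. Thus no gradient exists.

The submodel directions form a linear space. By the Riesz representation theorem, no inequality $|F(uh_0)|\le C\|\mathbb E(\dot l\mid O)\|_2$ can hold on all of it. We may therefore choose a submodel with Fisher information at most 1 and $|F(uh_0)|>2K$.

For large $N$, the events $\{N^{1/2}|\tilde\theta_N-\theta(F_t)|\le K\}$ for $t=0$ and $t=N^{-1/2}$ are disjoint. By local asymptotic normality and the Neyman–Pearson lemma, the two error probabilities of any test between these laws sum to at least $2\Phi(-1/2)+o(1)$, where $\Phi$ is the standard normal distribution function. Since $\Phi(-1/2)>0.3$, the stated bound follows. As $K$ is arbitrary, no regular estimator exists. ∎

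### B.6 Proof of Theorem 4

(a) On $\mathcal P(r,K)$ we can take $w\equiv1$. Then $a_i=1$, so (B.1) holds for every sample, and $\varepsilon_N$ is bounded by a deterministic null sequence. The constants in Lemma 2 depend only on $r,K,\gamma_0$ and $h$. Moreover, $\omega$ and $s^*$ are uniformly bounded, and $\kappa$ is uniformly bounded away from zero.

The maximal inequality in Section B.1 is also uniform. Hence every $O_p$ and $o_p$ term in the proof of (2.7) is uniform over $\mathcal P(r,K)$, and the linear term in (2.7) is uniformly $O_p(1)$. This proves (a).

(b) Let $k=\lceil N^{2r/(r+4)}\rceil$ and $\delta=\epsilon_0k^{-1/r}$, where $\epsilon_0\le1/2$ is a small positive constant. Divide $[1,2]$ into $k$ equal intervals. For $\tau\in\{-1,1\}^k$, let $p_\tau$ equal $1/3+\delta\tau_j$ on the left half of interval $j$ and $1/3-\delta\tau_j$ on its right half. Elsewhere let $p_\tau=1/3$.

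On $[1,3]$, define the first-call and second-call subdensities and the population density by
$$f_1=\tfrac38(1-p_\tau),\qquad f_2=\tfrac38p_\tau,\qquad f=\tfrac38\varphi_c(p_\tau),\qquad\text{where }\ \varphi_c(p)=1+\frac{cp^2}{1-(1+c)p}.$$
The integral $\int_1^3f$ does not depend on $\tau$. Near $(c,\delta)=(1,0)$ it is continuous and strictly increasing in $c$, and at that point it equals 1. For large $N$ we can thus choose $c=c_\delta\to1$ so that $f$ is a density.

The response probabilities $\pi_1=f_1/f$ and $\pi_2=f_2/(f-f_1)$ satisfy
$$\operatorname{logit}\pi_1=\log\frac{1-(1+c)p_\tau}{p_\tau}=\operatorname{logit}\pi_2+\log c.$$
We use this formula outside $[1,3]$ as well, so (1.2) holds. Both logits tend uniformly to zero, and their $r$-variation is $\lesssim\delta k^{1/r}=\epsilon_0$.

Give each later call the subdensity $1/(16m)$ on $[1,3]$. This is possible because $f-f_1-f_2\to1/8$ uniformly. For small $\epsilon_0$ and large $N$, the resulting laws $P_\tau$ belong to $\mathcal P(r,K)$. So does the law $P_0$ obtained with $\delta=0$.

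Under $P_0$, $F(2)=1/2$. Since $\varphi_c''(p)=2c\{1-(1+c)p\}^{-3}$, under every $P_\tau$ we have
$$2F(2)-1=\tfrac3{16}\big\{\varphi_c(\tfrac13+\delta)+\varphi_c(\tfrac13-\delta)-2\varphi_c(\tfrac13)\big\}\gtrsim\delta^2\asymp N^{-4/(r+4)}.$$

The observed-data laws differ only on $\{D\le2\}$, and
$$\int\frac{dP_\tau}{dP_0}\frac{dP_{\tau'}}{dP_0}\,dP_0=1+\frac{27\delta^2}{16k}\sum_j\tau_j\tau_j'.$$
Let $\bar P=2^{-k}\sum_\tau P_\tau^N$. The inequalities $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$ give
$$\int\Big(\frac{d\bar P}{dP_0^N}\Big)^2dP_0^N\le\exp(2N^2\delta^4/k)\le e^{1/8}.$$
The total variation distance between $\bar P$ and $P_0^N$ is therefore below $1/2$, so any test between them has an error probability of at least $1/4$. Apply this to the test that selects the value of $F(2)$ nearer to $\tilde\theta_N$. This proves (b). ∎
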